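# Data-Driven MPC for Arbitrarily Changing Setpoints: A Sharp Worst-Case Preview Law for Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unknown linear time-invariant system which has to track an arbitrary sequence of possibly unreachable setpoints under hard input and output constraints. Each setpoint is announced $L$ steps in advance. We assume noise-free persistently exciting data, compact convex constraints with an equilibrium in their interior, and a quadratic cost which detects every nonzero bounded trajectory. We present a data-driven model predictive control (MPC) scheme with an artificial terminal equilibrium and smoothly fading stage weights. For large $L$ and a feasible initial condition, its closed-loop cost is at most $1+O(L^{-2})$ times that of the best constrained trajectory chosen with knowledge of all setpoints. The bound holds up to effects at the two ends of the time interval and an additive term per step which is exponentially small in $L$. No turnpike, dissipativity or regularity property of the optimal trajectory is assumed. The result is sharp in the worst case over plants. For a single tank, every deterministic controller loses a factor $1+\Omega(L^{-2})$, and the same MPC scheme with constant weights loses a factor $1+\Omega(L^{-1})$. In general, neither the additive term nor the assumption on the cost can be removed.

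## 1. Introduction

By the result of Willems et al. (2005), one sufficiently rich experiment describes all trajectories of given length of a controllable linear time-invariant (LTI) system. This description is used for predictive control in Coulson et al. (2019) and Berberich et al. (2021); see Berberich and Allgöwer (2025) for a survey. Berberich et al. (2020) combine it with the artificial equilibria of Limon et al. (2008). Their scheme remains feasible under any change of the setpoint, and it converges to the optimal reachable equilibrium once the setpoint stops changing. Noise and nonlinearities are treated in Berberich et al. (2022).

These results leave open how well one can track setpoints which never stop changing. The optimal reachable equilibrium must then be replaced by the optimal reachable *trajectory*. This trajectory depends on all future setpoints, and for unreachable setpoints it typically runs along the boundary of the constraints.

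Several partial answers are known. Performance bounds for tracking MPC with a constant setpoint are derived in M. Köhler et al. (2023) and Ehmann et al. (2025), and periodic targets are covered by J. Köhler et al. (2020). General time-varying problems are studied in J. Köhler et al. (2019) and Grüne and Pirkelmann (2020). These works assume dissipativity or turnpike properties, together with controllability or continuity near the unknown optimal trajectory. Nonhoff and Müller (2021) bound the regret under constraints by the total variation of the setpoints.

Further, the value of an $L$-step preview has been studied in online control. Without constraints, MPC is optimal up to a factor which tends to one exponentially in $L$ (Y. Lin et al., 2021). With constraints, exponential bounds are available under additional conditions on the active constraints or on the sensitivity of optimal solutions (Xu and Anitescu, 2019; Y. Lin et al., 2022). The latter paper also shows that exponential decay of the sensitivity can fail. Averaging several plans gives a loss of order $1/L$ for switching costs and ramp constraints (M. Lin et al., 2012; Badiei et al., 2015). To our knowledge, the optimal dependence on $L$ has not been determined for LTI systems with general convex input and output constraints.

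In this paper, we show that the worst-case relative loss is of order $L^{-2}$, up to an exponentially small additive term per step. We assume noise-free data, compact convex constraints with an interior equilibrium, and that no nonzero bounded trajectory is invisible to the quadratic cost. The setpoints are arbitrary. For large $L$, the bound is attained by a data-driven MPC scheme which solves one convex program per step. Three ingredients of the scheme are borrowed:

- a cost centered at the unreachable setpoint (Rawlings et al., 2008), combined with a free terminal equilibrium (Fagiano and Teel, 2013);
- constraints which tighten along the horizon (Chisci et al., 2001);
- stage weights which decrease along the horizon, as used for periodic economic MPC by Schwenkel et al. (2024).

What is new is the shape of the weights, an analysis which bounds the loss by their Fisher information, and the matching lower bounds.

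Section 2 contains the setting and two lemmas on trajectories. In Section 3, we state the scheme and prove the upper bound. Section 4 gives the examples which establish sharpness, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $\|\cdot\|$ for the Euclidean norm. For $W\succeq0$, let $\langle w,v\rangle_W=w^\top Wv$ and $\|w\|_W^2=\langle w,w\rangle_W$. The vector $w_{[a,b]}$ stacks $w_a,\dots,w_b$. For a sequence $\{w_k\}_{k=0}^{N-1}$, the Hankel matrix $H_l(w)$ has the columns $w_{[k,k+l-1]}$, $k\in\mathbb I_{[0,N-l]}$.

### 2.2 Data-driven system representation

The unknown system $G$ has a controllable and observable realization
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,$$
with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. An upper bound $n\ge1$ on its order is known. We set $w_t=(u_t,y_t)$. A sequence $w$ on a finite or infinite interval is a *trajectory* if it satisfies these equations for some state sequence. An input sequence $u$ is *persistently exciting of order $l$* if $H_l(u)$ has full row rank.

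**Theorem 1** (Willems et al., 2005). *Let $w^d=(u^d,y^d)$ be a finite trajectory whose input is persistently exciting of order $l+n$. Then the trajectories of length $l$ are exactly the vectors in the image of $H_l(w^d)$.*

An *equilibrium* is the value of a constant trajectory. By observability, $w_{[t-n,t-1]}$ determines $x_t$ linearly. For the same reason, a trajectory which is constant over $n+1$ steps can be continued with that constant value.

### 2.3 Constraints and changing setpoints

The constraints are $w_t\in\mathbb W=\mathbb U\times\mathbb Y$ for all $t$.

**Assumption 2.** The set $\mathbb W$ is convex and compact, and its interior contains an equilibrium.

Such an equilibrium can be found from data via Theorem 1, and we take it as the origin. We fix $\delta,\Omega>0$ such that
$$\{w:\|w\|\le2\delta\}\subseteq\mathbb W\subseteq\{w:\|w\|\le\Omega\}.$$
A trajectory $\{v_t\}_{t\ge-n}$ is *admissible* if all its values lie in $\mathbb W$. It *starts at rest* if $v_{[-n,-1]}=0$.

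The setpoints $r_t\in\mathbb R^{m+p}$, $t\ge0$, are arbitrary. They need not be equilibria, satisfy the constraints, or be bounded. The stage cost is
$$\ell_t(w)=\|w-r_t\|_W^2,\qquad W=\operatorname{diag}(R,Q)\succeq0 .$$

**Assumption 3.** The only bounded trajectory $\{d_t\}_{t\in\mathbb Z}$ with $Wd_t=0$ for all $t$ is $d=0$.

Assumption 3 holds if $Q,R\succ0$. It also holds for pure output tracking, $R=0$ and $Q\succ0$, if
$$\begin{bmatrix}zI-A&-B\\C&D\end{bmatrix}$$
has full column rank for all $|z|=1$. Indeed, this matrix then has a left inverse with an absolutely summable Laurent series, so it annihilates no nonzero bounded sequence $(x,u)$. Zeros outside the unit circle are thus allowed.

A *controller with preview $L$* is a deterministic rule which selects $u_t$ from past measurements and $r_0,\dots,r_{t+L}$, and which keeps $w_t\in\mathbb W$ for all $t$. If setpoints are not announced in advance, such a controller can be used to track them with a delay of $L$ steps.

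### 2.4 Two properties of trajectories

For a trajectory $d$, let $[d]_i=\max\{\|d_l\|:l\in\mathbb I_{[i-n,i-1]}\}$. The first lemma states that a trajectory can be multiplied by a slowly varying scalar sequence, up to a small local correction.

**Lemma 4.** *There is $\Gamma>0$, depending only on $G$ and $n$, with the following property. Let $d$ be a trajectory on $\mathbb I_{[-n,K]}$, and let $\chi$ be a real sequence with $\chi_j=\chi_{-1}$ for $j<0$. Then there is a trajectory $\chi\star d$ on $\mathbb I_{[-n,K]}$ such that, for all $j$,*
$$\|(\chi\star d)_j-\chi_jd_j\|\le\Gamma\sum_{i=\max\{0,j-n+1\}}^{j}|\chi_i-\chi_{i-1}|\,[d]_i. \tag{1}$$

*Proof.* Let $i\in\mathbb I_{[0,K]}$. The state of $d$ at time $i$ is a linear function of $d_{[i-n,i-1]}$. It can be steered to zero in $n$ steps by an input which depends linearly on it. Hence there is a trajectory $d^i$ with $d^i_j=d_j$ for $j<i$, with $d^i_j=0$ for $j\ge i+n$, and with $\|d^i_j\|\le\Gamma[d]_i$ in between. Define
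$$\chi\star d=\chi_Kd-\sum_{i=0}^K(\chi_i-\chi_{i-1})d^i .$$
At time $j$, the first term and the terms with $i>j$ add up to $\chi_jd_j$. The terms with $i\le j-n$ vanish, and the remaining ones give (1). $\square$

The second lemma is a quantitative form of Assumption 3.

**Lemma 5.** *Under Assumptions 2 and 3, there are $c_1>0$ and $\varrho_0\in(0,1)$ with the following property. For every $L\ge0$, every trajectory $d$ on $\mathbb I_{[-n,L]}$ with $\|d_j\|\le2\Omega$, every $i\in\mathbb I_{[0,L+1]}$ and every $\varrho\in[\varrho_0,1)$,*
$$[d]_i\le c_1\Big(\sum_{j=0}^L\varrho^{|i-j|}\|d_j\|_W+\varrho^i+\varrho^{L+1-i}\Big). \tag{2}$$

*Proof.* We first claim that, for some integer $k\ge1$, all trajectories on $\mathbb I_{[-k,k]}$ satisfy
$$\|d_0\|\le k\sum_{|j|\le k}\|d_j\|_W+\frac12\max_{|j|\le k}\|d_j\|. \tag{3}$$
Otherwise, for each $k$ there is a trajectory with $\max_j\|d_j\|=1$, $\|d_0\|>1/2$ and $\sum_j\|d_j\|_W\le1/k$. A subsequence converges pointwise on $\mathbb Z$. The states converge as well, by observability. The limit is a nonzero bounded trajectory with $Wd=0$, which contradicts Assumption 3.

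Define $\varrho_0$ by $\varrho_0^k=2/3$. It suffices to treat $\varrho=\varrho_0$. Let $l\in\mathbb I_{[-n,L]}$ maximize $\varrho^{|i-l|}\|d_l\|$, and call the maximum $X$. Then $[d]_i\le\varrho^{-n}X$.

If $l<k$, then $X\le2\Omega\varrho^{i-k}$. If $l>L-k$, then $X\le2\Omega\varrho^{L+1-i-k}$. In the remaining case, maximality gives $\|d_j\|\le\frac32\|d_l\|$ for $|j-l|\le k$. Then (3) yields $\|d_l\|\le4k\sum_{|j-l|\le k}\|d_j\|_W$, and hence $X\le6k\sum_{j=0}^L\varrho^{|i-j|}\|d_j\|_W$. $\square$

## 3. Data-driven tracking MPC with preview

We state the scheme in Section 3.1. In Section 3.2, we prove recursive feasibility, constraint satisfaction and the performance bound.

### 3.1 Tracking MPC scheme

Let $L\ge6$ and $\eta\in(0,1/4]$, and set
$$M=\lfloor L/3\rfloor,\qquad K=L+2n+1,\qquad\varepsilon=e^{-\eta M/2}.$$
Let $b_j=\frac2M\sin^2(\pi j/M)$ for $j\in\mathbb I_{[M,2M]}$, and $b_j=0$ otherwise. For $k\in\mathbb Z$, define
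$$a_k=\tanh(\eta/2)\sum_jb_je^{-\eta|k-j|},\qquad\beta_k=\sum_{j>k}a_j. \tag{4}$$
Both $b$ and $a$ sum to one. Thus $\beta_k$ is the probability that a random horizon with distribution $a$ exceeds $k$. The weights $\beta_k$ fall smoothly from almost one to almost zero, mainly over the middle third of the preview window. The tightened constraint sets are
$$\mathbb W_k=\Big(1-\varepsilon\frac{\min\{k,n\}}n\Big)\mathbb W,\qquad k\ge0.$$

At time $t$, we solve the following problem in the variables $\alpha(t)$, $\bar w(t)$ and $w^s(t)$:
$$
\begin{aligned}
J_t^*=\min\ &\sum_{k=0}^L\beta_k\|\bar w_k(t)-r_{t+k}\|_W^2\\
\text{s.t.}\ \ &\bar w_{[-n,K]}(t)=H_{K+n+1}(w^d)\,\alpha(t),\\
&\bar w_{[-n,-1]}(t)=w_{[t-n,t-1]},\\
&\bar w_k(t)=w^s(t),\quad k\in\mathbb I_{[K-n,K]},\\
&\bar w_k(t)\in\mathbb W_k,\quad k\in\mathbb I_{[0,K]}.
\end{aligned}\tag{5}
$$
The first three constraints are those of Berberich et al. (2020). Here, however, the artificial equilibrium $w^s(t)$ does not enter the cost. Problem (5) is convex, and it is a quadratic program if $\mathbb W$ is a polytope. If it is feasible, its minimum is attained, because the feasible predictions form a compact set.

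**Algorithm 6.** At each time $t\ge0$:

1. Read $w_{[t-n,t-1]}$ and $r_t,\dots,r_{t+L}$.
2. Compute any minimizer $\bar w^*(t)$ of (5).
3. Apply the input component of $\bar w_0^*(t)$.

The analysis uses the hazard rate $h_k=a_k/\beta_k$ and its relative increment $s_k=|h_k-h_{k-1}|/h_k$.

**Lemma 7.** *The weights (4) have the following properties.*

*(i) For all $j,k$, we have $a_k\le e^{\eta|k-j|}a_j$, $\beta_k\le e^{\eta|k-j|}\beta_j$ and $h_k\le e^{2\eta|k-j|}h_j$. Moreover, $h_k\le1$ and $s_k\le3\eta$.*

*(ii) $1-\beta_0\le\varepsilon^2$ and $\beta_L\le\varepsilon^2$.*

*(iii) $\sum_{k\in\mathbb Z}a_ks_k^2\le c_2L^{-2}$, where $c_2$ is an absolute constant.*

*Proof.* (i) The first bound holds for each term in the definition of $a$, and it implies the next two. Further, $h_k=\beta_{k-1}/\beta_k-1\le e^\eta-1\le1$ and $s_k\le e^{2\eta}-1\le3\eta$.

(ii) The support of $b$ has distance at least $M$ from $0$ and from $L$. The claim follows from $\tanh(\eta/2)\sum_{i\ge M}e^{-\eta i}\le e^{-\eta M}$.

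(iii) Let $I(a)=\sum_k(\sqrt{a_k}-\sqrt{a_{k-1}})^2$. This functional is convex and shift invariant, and $a$ is a mixture of shifts of $b$. Hence $I(a)\le I(b)\le2\pi^2/M^2$.

Since $h_{k-1}/h_k=(a_{k-1}/a_k)/(1+h_k)$, we have $s_k\le h_k+|1-a_{k-1}/a_k|$. By (i),
$$\sum_ka_k(1-a_{k-1}/a_k)^2\le(1+e^{\eta/2})^2I(a)\le5I(a).$$
It remains to bound $X=\sum_ka_kh_k^2\le1$. We have $a_kh_k^2=(1+h_k)a_k^2(\beta_k^{-1}-\beta_{k-1}^{-1})$. Summation by parts, the inequality $x^4-y^4\le4x^3(x-y)$ and the Cauchy–Schwarz inequality give
$$X\le2\sum_k\frac{a_k^2-a_{k+1}^2}{\beta_k}\le8\sum_k\sqrt{a_k}\,h_k\big(\sqrt{a_k}-\sqrt{a_{k+1}}\big)\le8\sqrt{X\,I(a)}.$$
All series converge absolutely because $h_k\le1$. Thus $X\le64I(a)$ and $\sum_ka_ks_k^2\le138I(a)$. $\square$

The quantity $I(a)$ is a discrete Fisher information. Part (iii) is a discrete counterpart of the relation between Fisher information and hazard rates in Efron and Johnstone (1990).

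### 3.2 Closed-loop guarantees

The following theorem is our main result.

**Theorem 8.** *Let Assumptions 2 and 3 hold. There are $\eta_0\in(0,1/4]$ and $c_0>0$, depending only on $G$, $n$, $\mathbb W$ and $W$, such that the following is true. Let $\eta\in(0,\eta_0]$, let $L\ge6$ be so large that $\varepsilon\le L^{-3}$, and let $u^d$ be persistently exciting of order $K+2n+1$. Suppose that $w_{-n},\dots,w_{-1}\in\mathbb W$ and that (5) is feasible at $t=0$. Then, for every setpoint sequence, Algorithm 6 has these properties:*

*(a) Problem (5) is feasible for all $t\ge0$.*

*(b) $w_t\in\mathbb W$ for all $t\ge0$.*

*(c) For every admissible trajectory $v$ and every $T\ge1$,*
$$\sum_{t=0}^{T-1}\ell_t(w_t)\le\Big(1+\frac{c_0}{L^2}\Big)\sum_{t=0}^{T+L}\ell_t(v_t)+c_0L\varepsilon\,T+3J_0^*. \tag{6}$$

*If the closed loop starts at rest, then (5) is feasible at $t=0$. If $v$ also starts at rest, then (6) holds without the term $3J_0^*$.*

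For fixed $\eta$, the coefficient $L\varepsilon$ is exponentially small in $L$. If $\eta_0$ is not known, the choice $\eta=L^{-1/2}$ satisfies the conditions on $\eta$ and $\varepsilon$ for all large $L$. It gives the same factor $1+c_0/L^2$, and $L\varepsilon$ still decays faster than any power of $L$.

*Proof.* **(a). Recursive feasibility.** Shift $\bar w^*(t)$ by one step and append its terminal equilibrium. The result $\hat w$ is a trajectory, so it satisfies the first constraint of (5) by Theorem 1. It also satisfies the initial and terminal conditions at time $t+1$, and
$$\hat w_k\in\mathbb W_{k+1}\subseteq\mathbb W_k,\qquad k\in\mathbb I_{[0,K]}. \tag{7}$$
Thus a feasible prediction with property (7) exists at every time $t\ge1$. If the closed loop starts at rest, then $\hat w=0$ is such a prediction at $t=0$.

**(b). Constraint satisfaction.** The initial condition in (5) fixes the state. Hence $w_t=\bar w_0^*(t)\in\mathbb W$.

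**(c). Performance bound.** We first bound the closed-loop cost by the predicted costs, weighted with $a$. We then construct feasible variations of the optimal prediction and use them to compare these weighted costs with the cost of $v$.

Fix $\varrho\in[\varrho_0,1)$ such that
$$\varrho^{-n}\le2,\qquad4n\Gamma\Omega(\varrho^{-1}-1)\le\delta. \tag{8}$$
Choose $\eta_0\le1/4$ with $e^{4\eta_0}\le\varrho^{-1}$. It will be decreased once more in Part (c.3). By Lemma 7(i),
$$\varrho^{|i-j|}f_j\le\varrho^{|i-j|/2}f_i\quad\text{for }f\in\{a,\beta,h\},\qquad\varrho^{|i-j|/2}a_i\le\varrho^{|i-j|/4}a_j. \tag{9}$$
Below, $c$ denotes constants which may change from line to line. They depend only on $G$, $n$, $\mathbb W$ and $W$, and not on $\eta$, $L$, $t$, $v$ or the setpoints.

Let $\tilde v=(1-\varepsilon)v$. This is a trajectory whose values lie in every $\mathbb W_k$. At a given time $t$, we abbreviate $\bar w=\bar w^*(t)$ and set
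$$d_j=\tilde v_{t+j}-\bar w_j,\qquad g_j=\|\bar w_j-r_{t+j}\|_W,\qquad e_j=\|\tilde v_{t+j}-r_{t+j}\|_W.$$
Then $d$ is a trajectory on $\mathbb I_{[-n,K]}$ with $\|d_j\|\le2\Omega$. For $j\ge0$,
$$g_j\le e_j+\|d_j\|_W,\qquad\text{and hence}\qquad g_j+g_j^2\le c(1+e_j^2). \tag{10}$$

**(c.1). Change of the optimal cost.** The shifted prediction from Part (a) has the cost $\sum_{j=1}^{L+1}\beta_{j-1}g_j^2$. Since $\beta_{j-1}=\beta_j+a_j$ and $\beta_L\le\varepsilon^2$, we obtain
$$\beta_0\ell_t(w_t)\le J_t^*-J_{t+1}^*+\sum_{j=0}^La_jg_j^2+\varepsilon^2g_{L+1}^2. \tag{11}$$

**(c.2). Feasible variations.** Suppose that a feasible prediction $\hat w$ with property (7) exists at time $t$. Let $\chi$ be a nonnegative sequence with $\chi_j=0$ for $j>L$, $\chi_j=\chi_{-1}$ for $j<0$, and $\chi_{-1}d_{[-n,-1]}=0$. Set $\gamma_i=|\chi_i-\chi_{i-1}|\,[d]_i$ for $i\in\mathbb I_{[0,L+1]}$. We claim that
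$$\sum_{j=0}^L\beta_j\chi_j\big(g_j^2-e_j^2+\|d_j\|_W^2\big)\le c\sum_{i=0}^{L+1}\sum_{j=0}^L\gamma_i\Big(\varrho^{|i-j|}+\frac{\varrho^i}\varepsilon\Big)\beta_jg_j. \tag{12}$$

The idea is to move $\bar w$ towards $\tilde v$ with the time-varying coefficient $\chi$. The corrections from Lemma 4 may violate the constraints. We make room for them by also moving towards the origin and towards $\hat w$.

Define
$$\mu_j=\frac{4\Gamma}\delta\sum_{i=0}^{L+1}\varrho^{|i-j|}\gamma_i\quad\text{for }j\in\mathbb I_{[0,L+1]},$$
with $\mu_j=0$ for $j<0$ and $\mu_j=\mu_{L+1}$ for $j>L+1$. Let $\nu=n\Gamma\Omega\mu_0/(\delta\varepsilon)$, and consider the trajectory
$$z=\chi\star d-\mu\star\bar w+\nu(\hat w-\bar w).$$

For $j\ge0$, (1) and $\varrho^{-n}\le2$ give
$$\|(\chi\star d)_j-\chi_jd_j\|\le\tfrac\delta2\mu_j .$$
For $i,j\ge0$ we have $\mu_i\le\varrho^{-|i-j|}\mu_j$. In particular, $|\mu_i-\mu_{i-1}|\le(\varrho^{-1}-1)\mu_i$ for $i\ge1$. The increment at $i=0$ equals $\mu_0$, and $[\bar w]_i\le\Omega$. Therefore, (1) and (8) give
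$$\|(\mu\star\bar w)_j-\mu_j\bar w_j\|\le\tfrac\delta2\mu_j+\begin{cases}\Gamma\Omega\mu_0,&0\le j<n,\\0,&j\ge n.\end{cases}$$
Splitting the total correction accordingly, we can write, for $j\in\mathbb I_{[0,K]}$,
$$z_j=\chi_j(\tilde v_{t+j}-\bar w_j)+\mu_j(o_j-\bar w_j)+\nu(\hat w_j+o_j'-\bar w_j), \tag{13}$$
where $\|o_j\|\le\delta$, $\|o_j'\|\le\delta\varepsilon/n$, and $o_j'=0$ for $j\ge n$.

The three points $\tilde v_{t+j}$, $o_j$ and $\hat w_j+o_j'$ lie in $\mathbb W_j$. For the second point, this follows from $\varepsilon\le1/2$. For the third, it follows from (7) and from $\mathbb W_{j+1}+\frac\varepsilon n\mathbb W=\mathbb W_j$ for $j<n$. By convexity, $\bar w_j+\sigma z_j\in\mathbb W_j$ for all $j\in\mathbb I_{[0,K]}$ and all small $\sigma>0$.

Moreover, $z_j=\chi_{-1}d_j=0$ for $j<0$. For $j\ge K-n=L+n+1$, both corrections vanish by (1). Thus $z_j=-\mu_{L+1}\bar w_j+\nu(\hat w_j-\bar w_j)$ is constant on the terminal window. By Theorem 1, $\bar w+\sigma z$ is feasible for (5).

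Optimality of $\bar w$ now implies
$$\sum_{j=0}^L\beta_j\langle\bar w_j-r_{t+j},z_j\rangle_W\ge0.$$
We have $2\langle\bar w_j-r_{t+j},d_j\rangle_W=e_j^2-g_j^2-\|d_j\|_W^2$. By (13), $\|z_j-\chi_jd_j\|\le2\Omega(\mu_j+\nu)$. Hence the left-hand side of (12) is at most $c\sum_{j=0}^L(\mu_j+\nu)\beta_jg_j$, which proves (12).

**(c.3). Comparison with $\tilde v$.** We apply (12) with $\chi_j=h_j$ on $\mathbb I_{[0,L]}$ and $\chi_j=0$ elsewhere, so that $\beta_j\chi_j=a_j$ on $\mathbb I_{[0,L]}$. Define
$$Y=\sum_{j=0}^La_j\|d_j\|_W^2,\qquad F_i=\sum_{j=0}^L\varrho^{|i-j|/2}\|d_j\|_W,\qquad E_i=\sum_{j=0}^L\varrho^{|i-j|/2}e_j.$$
For $i\in\mathbb I_{[1,L]}$, we have $\gamma_i=h_is_i[d]_i$. At the two ends, $\gamma_0\le ch_0$ and $\gamma_{L+1}\le ch_L\le ch_{L+1}$. Together with Lemma 5, this shows that for all $i\in\mathbb I_{[0,L+1]}$,
$$\gamma_i\le ch_i\qquad\text{and}\qquad\gamma_i\le ch_i\big(s_iF_i+\varrho^i+\varrho^{L+1-i}\big). \tag{14}$$

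Lemma 7(ii) gives $a_0\le\varepsilon^2$, $a_{L+1}\le\varepsilon^2$ and $h_0\le2\varepsilon^2$. By (9) and the first bound in (14), it follows that
$$\sum_{i=0}^{L+1}\gamma_i\frac{\varrho^i}\varepsilon\le\frac{ch_0}\varepsilon\le c\varepsilon,\qquad\sum_{i=0}^{L+1}a_i\big(\varrho^i+\varrho^{L+1-i}\big)\le c\varepsilon^2 .$$
Also by (9), $h_i\varrho^{|i-j|}\beta_j\le a_i\varrho^{|i-j|/2}$. Using the second bound in (14) and then (10), we see that the right-hand side of (12) is at most
$$c\sum_{i=0}^{L+1}a_is_iF_i(E_i+F_i)+c\varepsilon\sum_{j=0}^L(1+e_j^2). \tag{15}$$

The Cauchy–Schwarz inequality gives $F_i^2\le c\sum_j\varrho^{|i-j|/2}\|d_j\|_W^2$ and $E_i^2\le c\sum_j\varrho^{|i-j|/2}e_j^2$. With the last inequality in (9), we obtain
$$\sum_ia_iF_i^2\le cY,\qquad\sum_ia_is_i^2E_i^2\le c\sum_{j=0}^Lq_je_j^2,\qquad\text{where }q_j=\sum_{i\in\mathbb Z}\varrho^{|i-j|/2}a_is_i^2 .$$
Since $s_i\le3\eta$, the first term of (15) is at most
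$$c\Big(Y\sum_{j=0}^Lq_je_j^2\Big)^{1/2}+c\eta Y\le\Big(\frac12+c\eta\Big)Y+c\sum_{j=0}^Lq_je_j^2 .$$
We decrease $\eta_0$ so that the coefficient of $Y$ is at most one. This term then cancels against the term $Y$ on the left-hand side of (12), and we arrive at
$$\sum_{j=0}^La_jg_j^2\le\sum_{j=0}^L(a_j+cq_j+c\varepsilon)\,\ell_{t+j}(\tilde v_{t+j})+cL\varepsilon. \tag{16}$$
The numbers $q_j$ do not depend on $t$, and $\sum_jq_j\le cL^{-2}$ by Lemma 7(iii). Inequality (16) holds for all $t\ge1$. It also holds for $t=0$ if the closed loop starts at rest.

**(c.4). The initial time.** For a general initial condition, we replace (16) at $t=0$ by $\sum_{j=0}^La_jg_j^2\le J_0^*$. This holds because $a_j\le\beta_j$.

Suppose instead that the closed loop and $v$ both start at rest. Then $d_{[-n,-1]}=0$ at $t=0$, and we may apply (12) with $\chi_j=1$ for all $j\le L$. Only $\gamma_{L+1}\le2\Omega$ can be nonzero. We have $\varrho^{L+1-j}\beta_j\le\beta_{L+1}\le\varepsilon^2$ and $\varrho^{L+1}\le\varepsilon^2$. With (10), this gives
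$$J_0^*\le\sum_{j=0}^L(\beta_j+c\varepsilon)\,\ell_j(\tilde v_j)+cL\varepsilon. \tag{17}$$

**(c.5). Summation.** We sum (11) over $t\in\mathbb I_{[0,T-1]}$ and use $J_T^*\ge0$. We bound $g_{L+1}^2$ by (10) and insert (16) and Part (c.4). In both cases of Part (c.4), each $\ell_\tau(\tilde v_\tau)$ with $\tau\in\mathbb I_{[0,T+L]}$ receives a total coefficient of at most
$$\beta_\tau+\sum_{j\le\tau}a_j+c\sum_jq_j+cL\varepsilon\le1+cL^{-2}.$$
Here we used $\beta_\tau+\sum_{j\le\tau}a_j=1$ and $\varepsilon\le L^{-3}$. Consequently,
$$\beta_0\sum_{t=0}^{T-1}\ell_t(w_t)\le(1+cL^{-2})\sum_{t=0}^{T+L}\ell_t(\tilde v_t)+cL\varepsilon T+2J_0^*,$$
and the last term is absent if both trajectories start at rest.

Young's inequality gives $\ell_t(\tilde v_t)\le(1+\varepsilon)\ell_t(v_t)+c\varepsilon$. Since $T+L+1\le2LT$ and $\beta_0\ge1-\varepsilon^2$, inequality (6) follows. $\square$

Part (c.2) develops an idea from Case 2b in the stability proof of Berberich et al. (2020). There, the optimal prediction is mixed with a second feasible one, and strong convexity supplies a quadratic gain. Here, the mixing coefficient varies along the horizon. This allows a comparison with trajectories which satisfy neither the initial nor the terminal condition of (5), much as a cut-off function does in Caccioppoli's inequality for elliptic equations.

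The exponent two arises as follows. Varying the coefficient costs about $\|d_j\|_W\,g_j/L$ per step, while strong convexity gains $\|d_j\|_W^2$. The difference is at most of order $g_j^2/L^2$. The argument never refers to the set of active constraints.

Theorem 8 also shows that the closed loop follows the optimal reachable trajectory, with a root mean square error of order $1/L$.

**Corollary 9.** *In the setting of Theorem 8, let the setpoints be bounded. Let $v^{(T)}$ minimize $\sum_{t<T}\ell_t(v_t)$ over the admissible trajectories with $v_{[-n,-1]}=w_{[-n,-1]}$, and let $V_T$ be the minimal value. Then*
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\|w_t-v_t^{(T)}\|_W^2\le\frac{c_0}{L^2}\limsup_{T\to\infty}\frac{V_T}T+c_0L\varepsilon .$$

*Proof.* These trajectories form a convex set which contains $w$ and is compact under pointwise convergence. Hence $v^{(T)}$ exists, and its optimality gives $\sum_{t<T}\|w_t-v^{(T)}_t\|_W^2\le\sum_{t<T}\ell_t(w_t)-V_T$. Now apply (6) with $v=v^{(T)}$. The $L+1$ terms with $t\ge T$ are bounded independently of $T$. $\square$

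## 4. Worst-case examples

In this section, we show that Theorem 8 cannot be improved in general. All closed loops and comparison trajectories start at rest, and the controllers may know the model.

The main example is a buffer tank with an inflow and an outflow pump,
$$x_{t+1}=x_t+u_t^1-u_t^2,\qquad y_t=x_t,\qquad\mathbb W=[-1,1]^3. \tag{18}$$
A setpoint $r_t=(1+\lambda_t/2,\,1+\lambda_t/2,\,\theta_t)$ with $\lambda_t>0$ asks for the level $\theta_t$ and for more throughput than the pumps can deliver. Write $\Delta x_t=x_{t+1}-x_t$. For $W=I$, expanding the cost in the variables $1-u_t^i\ge0$ gives
$$\ell_t(w_t)\ge\tfrac12\lambda_t^2+\lambda_t|\Delta x_t|+(\Delta x_t)^2+(x_t-\theta_t)^2, \tag{19}$$
with equality if one of the inputs equals $1$. Changing the level thus has a first-order price.

### 4.1 Lower bounds for all controllers

**Theorem 10.** *The following statements hold for every controller with preview $L$.*

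*(a) Consider (18) with $W=I$ and $L\ge32$. There are bounded, piecewise constant setpoints and an admissible $v$ with $\frac12\le\ell_t(v_t)\le1$ for all $t\ge0$ such that*
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\big(\ell_t(w_t)-\ell_t(v_t)\big)\ge\frac1{512L^2}.$$

*(b) Consider $x_{t+1}=2x_t-u_t$, $y_t=x_t$, with $\mathbb W=[-1,1]^2$ and $W=I$. Let $\kappa\ge1$ be an integer, and suppose that*
$$\sum_{t=0}^{T-1}\ell_t(w_t)\le\kappa\sum_{t=0}^{T+L}\ell_t(v_t)+\omega T \tag{20}$$
*for all setpoint sequences, all admissible $v$ starting at rest and all $T\ge1$. Then $\omega>\frac12\,4^{-(L+50\kappa)}$.*

*(c) Consider (18) with $W=\operatorname{diag}(1,1,0)$, for which Assumption 3 fails. There are bounded setpoints for which the closed-loop cost over the first $L+2$ steps is at least $L/2+1/2$, while some admissible trajectory has total cost $L/2+1/4$.*

By (a), the order $L^{-2}$ in (6) is optimal. By (b), the additive term cannot be removed or made to decay faster than exponentially, whatever constant factor is allowed. By (c), the relative loss can be of order $1/L$ without Assumption 3.

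*Proof.* **(a).** Let $\lambda_t=1$ for all $t$. Divide time into consecutive blocks $i=0,1,\dots$ of lengths $N_i\in\{2L,4L\}$. On block $i$, set
$$\theta_t=\frac{(-1)^i}{2L},\qquad z_t=(-1)^i\Big(\frac1{2L}-\frac1{N_i}\Big),\qquad\xi_t=x_t-z_t.$$
The first $L$ closed-loop levels in block $i$ do not depend on $N_i,N_{i+1},\dots$, because the end of the block is not yet visible. The two possible values of $z_t$ differ by $1/(4L)$. We can therefore choose $N_0,N_1,\dots$ successively such that the sum of $\xi_t^2$ over each block is at least $L/(8L)^2=1/(64L)$.

We now use the dual certificate familiar from total variation denoising. Let $\pi_{-1}=1$ and $\pi_t=\pi_{t-1}+2(z_t-\theta_t)$. During block $i$, this sequence moves linearly from $(-1)^i$ to $(-1)^{i+1}$. Hence $|\pi_t|\le1$ and $\pi_t\Delta z_t=|\Delta z_t|$ for all $t$. It follows that
$$|\Delta x_t|-|\Delta z_t|\ge\pi_t(\xi_{t+1}-\xi_t),\qquad(x_t-\theta_t)^2-(z_t-\theta_t)^2=\xi_t^2+(\pi_t-\pi_{t-1})\xi_t.$$

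Let $v$ start at rest, have the level $z_t$ for $t\ge1$, and keep one input equal to $1$ at each $t\ge0$. Since $|\Delta z_t|\le1/(2L)$, it is admissible and $\frac12\le\ell_t(v_t)\le1$. By (19), for $t\ge1$,
$$\ell_t(w_t)-\ell_t(v_t)\ge\xi_t^2-(\Delta z_t)^2+\pi_t\xi_{t+1}-\pi_{t-1}\xi_t.$$
The last two terms telescope and are bounded. The sequence $z$ jumps at most once per block. The first two terms therefore contribute at least $\frac1{64L}-\frac1{4L^2}\ge\frac1{128L}$ per block. Each block has length at most $4L$, which proves the claim.

**(b).** Let $k=L+50\kappa$, and suppose that $\omega\le4^{-k}/2$.

For the constant setpoint $(1,1)$, the inputs $-1,1,1,\dots$ have total cost $5$. If the closed loop satisfies $1-x_t\ge2^{-k}$ for all $t<T$, then (20) gives $T\le10\kappa4^k$. Hence $1-x_{t_0}<2^{-k}$ for some $t_0$ with $1\le t_0\le10\kappa4^k$.

Now change the setpoints to $(0,0)$ from time $t_1=t_0+L$ on. This does not affect $x_{t_0}$. Since $1-x_{t+1}\le2(1-x_t)$, we have $x_t>1/2$ for $t_0\le t<t_0+k$. For $T=t_0+k$, the left-hand side of (20) is thus at least $(k-L)/4=12.5\kappa$.

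On the other hand, consider the trajectory with state $1-2^{t-t_1}$ for $1\le t\le t_1$ and state zero afterwards. It is admissible, and its total cost is at most $5+\frac13$. The right-hand side of (20) is therefore at most $6\kappa+5\kappa+k4^{-k}/2\le12\kappa$. This is a contradiction.

**(c).** Choose the input setpoint $(3/2,3/2)$ for $t\in\mathbb I_{[1,L]}$, the input setpoint $\sigma(1,-1)$ for $t=L+1$, and zero otherwise. The level $x_1$ does not depend on $\sigma\in\{-1,1\}$, so we can choose $\sigma$ with $\sigma x_1\ge0$.

As in (19), $\ell_t(w_t)\ge\frac12+|\Delta x_t|$ for $t\in\mathbb I_{[1,L]}$. Since $\sigma x_{L+2}\le1$,
$$\ell_{L+1}(w_{L+1})\ge\tfrac12(2-\sigma\Delta x_{L+1})^2\ge\tfrac12(1+\sigma x_{L+1})^2\ge\tfrac12-\sum_{t=1}^L|\Delta x_t|.$$
The closed-loop cost is therefore at least $L/2+1/2$.

For comparison, apply $\sigma(-\frac14,\frac14)$ at $t=0$, then $(1,1)$ for $L$ steps, then $\sigma(\frac34,-\frac34)$, and zero afterwards. This trajectory is admissible and has total cost $L/2+1/4$. $\square$

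### 4.2 Constant weights are not sufficient

Finally, we show that the fading weights cannot be replaced by the usual constant ones. With constant weights, an oscillation entering the far end of the preview window can make the applied input chatter.

**Proposition 11.** *Consider (18) with $W=I$ and $L\ge12$. Run Algorithm 6 with $\beta_k=1$ for all $k$, any $\varepsilon\in[0,1/2]$, and data as in Theorem 8. There are setpoints, bounded independently of $L$, and an admissible $v$ such that*
$$\sum_{t=0}^\infty\ell_t(v_t)\le7L,\qquad\sum_{t=0}^{2L}\ell_t(w_t)\ge\sum_{t=0}^\infty\ell_t(v_t)+\frac1{384}.$$
*In particular, the relative loss is at least $1/(2688L)$.*

*Proof.* Let $P_t=(-1)^t$ for $t\in\mathbb I_{[L,2L-1]}$, and $P_t=0$ otherwise. For $t\le2L$, use the setpoints given by
$$\lambda_t=\min\{\tfrac14+3t/L,\ 2\},\qquad\theta_t=\tfrac12(P_t-P_{t-1}).$$
For $t>2L$, let $r_t=0$. Set $\sigma_t=(-1)^{t+L}$ and $\xi_{-1}=0$, and define
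$$\xi_t=\frac{1-\lambda_t-2\xi_{t-1}}{2L+2},\qquad0\le t\le L/12.$$
In this range $\lambda_t\in[\frac14,\frac12]$, so induction gives $\frac1{8L}\le\xi_t\le\frac1{2L}$. We claim that the closed loop satisfies $x_{t+1}=\sigma_t\xi_t$ in the same range.

Suppose that $x_t=-\sigma_t\xi_{t-1}$, which holds for $t=0$. Relax (5) by keeping only the dynamics, the initial condition and the upper input bounds. As in (19), the relaxed problem amounts to minimizing
$$\sum_{k=0}^L\Big(\lambda_k'|\Delta\bar x_k|+(\Delta\bar x_k)^2+(\bar x_k-\theta_{t+k})^2\Big),\qquad\bar x_0=x_t.$$
Here $\lambda_0'=\lambda_t$ and $\lambda_k'\ge\lambda_{t+k}$, because tightening only raises the price. This function is strictly convex in the increments. Its minimizer is characterized by
$$\pi_k:=2\sum_{j=k+1}^L(\theta_{t+j}-\bar x_j)\in\lambda_k'\,\partial|\Delta\bar x_k|+2\Delta\bar x_k,\qquad k\in\mathbb I_{[0,L]}.$$

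We verify this condition for $\bar x_k=\sigma_t\xi_t$, $k\ge1$. For this candidate, $\pi_k=\sigma_tf_k-P_{t+k}$ with $f_k=1-2(L-k)\xi_t\in[0,1]$.

- For $k=0$, we have $P_t=0$, $\Delta\bar x_0=\sigma_t(\xi_t+\xi_{t-1})$ and $f_0=\lambda_t+2(\xi_t+\xi_{t-1})$, as required.
- For $k\ge1$ with $t+k<L$, we have $|\pi_k|=f_0+2k\xi_t\le\min\{\lambda_t+3k/L,\,1\}\le\lambda_{t+k}$.
- For $t+k\ge L$, we have $|\pi_k|\le2=\lambda_{t+k}$.

The minimizer of the relaxed problem, continued with zero inputs for $k>L$, satisfies all constraints of (5). This proves the claim. Hence $|\Delta x_t|\ge1/(8L)$ for $0\le t\le L/12$.

Let $v$ have level zero, the input $(1,1)$ for $0\le t\le2L$, and zero input afterwards. Its total cost is at most $3(2L+1)\le7L$. By (19) and summation by parts,
$$\sum_{t=0}^{2L}\big(\ell_t(w_t)-\ell_t(v_t)\big)\ge\sum_{t=0}^{2L}\big(\lambda_t|\Delta x_t|-2\theta_tx_t\big)=\sum_{t=0}^{2L}\big(\lambda_t|\Delta x_t|+P_t\Delta x_t\big).$$
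Every term of the last sum is nonnegative, since $|P_t|\le\lambda_t$. The terms with $t\le L/12$ add up to at least $\frac L{12}\cdot\frac14\cdot\frac1{8L}=\frac1{384}$. $\square$

## 5. Conclusion

We determined the worst-case value of preview for tracking arbitrarily changing, possibly unreachable setpoints with a constrained LTI system. Under Assumptions 2 and 3, the relative loss against a clairvoyant controller is of order $L^{-2}$, up to an additive term which is exponentially small and in general unavoidable. A data-driven MPC scheme with fading weights attains this order, whereas the same scheme with constant weights does not.

The sharpness is a worst-case statement, and individual plants may admit faster rates. We did not optimize the constants. The guarantees concern accumulated cost and mean square error, and we do not claim exact convergence for a constant setpoint. The extension to noisy data remains open.
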